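# Limits of Derivative Feedback and of the Schur Method in Robust Pole Assignment of Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the robustness that derivative feedback can add in pole assignment, when the finite poles are distinct and sensitivity is measured by the Bauer–Fike constant. Fix any derivative gain that gives the required rank and controllability at infinity. Optimizing over all derivative gains, however large, improves on it by at most a factor $144\eta\zeta\gamma^2$. Here $\eta$ and $\zeta$ are two explicit ratios of singular values that do not involve the poles, and $\gamma$ is the inverse pole separation up to a logarithmic factor. One power of $\gamma$ suffices when there is no infinite pole. Both bounds are attained up to absolute constants. For one input and real poles, we also show that the Schur method DRSchurS can be exponentially worse than proportional feedback under any prescribed order of the poles. An order computed from the system makes the loss polynomial in the dimension and the eigenvector condition number.

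## 1 Introduction

We study descriptor systems
$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$
with $E,A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ of rank $m<n$. The proportional plus derivative state feedback $u=Fx-G\dot x$ produces the pair $(A+BF,E+BG)$. One use of $G$ is to regularize the system and to set the rank of $E+BG$; see [1], and [2] for recent structured results. This use is independent of where the poles will lie. A second use appears in the following problem, named as in [7].

*RPA-PDSF:* Given a self-conjugate list $\mathfrak L$ of $r$ finite and $n-r$ infinite poles, call real $(F,G)$ a *solution* if $(A+BF,E+BG)$ is regular, has index at most one and has spectrum $\mathfrak L$. Find a solution whose poles are least sensitive to perturbations of this pair.

Kautsky, Nichols and Chu [10] treated the case $G=0$, and Mehrmann and Xu [12] analysed the conditioning of proportional feedback for $E=I$. Duan and Patton [5] and Varga [15] optimize both gains by iteration, and Li and Chu [11] do so for the departure from normality. Building on [3, 8], Guo [7] gave the direct method DRSchurS, which constructs a triangular form column by column. It chooses the infinite eigenvectors arbitrarily, and [7] asks how the first eigenvector and the order of the poles should be used.

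Large gains can suppress perturbations in the actuated equations, as is classical in high-gain control [16]. Optimizing $G$ might therefore be expected to cure an ill-conditioned problem. We know of no earlier bound on this improvement, and of no worst-case analysis of DRSchurS. We prove the following.

- For distinct finite poles, any number of inputs and real gains, Theorem 4 gives a lower bound on the sensitivity of every solution in terms of the best solution with a fixed $G$. It also bounds the value of choosing the infinite eigenvectors, or the first eigenvector when all poles are finite and the first is real. Examples 1 and 2 show that Theorem 4 is sharp.
- For one input and any ordered list of distinct poles in $[-1,1]$, Example 3 gives a system on which DRSchurS performs badly. For equally spaced poles, $F=G=0$ has sensitivity $O(n^2)$, while DRSchurS returns sensitivity at least $2^n/(92n)$.
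- For one input and distinct real finite poles, let $\kappa$ be the eigenvector condition number. The objective of DRSchurS is at most $\kappa^{n/2}$, and for a prescribed order the exponent cannot be lowered below $\lfloor (n-1)/2\rfloor$. An explicit ordering rule reduces the bound to $n^2\kappa^2$ (Theorem 5).

Section 2 fixes the sensitivity measure. Section 3 proves the bounds, Section 4 contains the examples, and Section 5 concludes.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the spectral norm, and $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for the null space and the range. For an $a\times b$ matrix, $\sigma_{\min}$ is singular value number $\min(a,b)$. Let $B=Q_1R_B$ be a QR factorization with $[Q_1\ Q_2]$ orthogonal, and put
$$A_2=Q_2^\top A,\qquad E_2=Q_2^\top E,\qquad \mu=\|[A_2\ \ E_2]\|.$$

**Throughout, $r\ge1$ and the finite poles are distinct.** Put $s=n-r$. The poles are represented by $(\alpha_j,\beta_j)=(1,0)$ for $j\le s$, and by $(\alpha_j,\beta_j)=(\lambda_j,1)/\sqrt{1+|\lambda_j|^2}$ for $j>s$. Define
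$$D_\alpha=\operatorname{diag}(\alpha_j),\qquad D_\beta=\operatorname{diag}(\beta_j)=\operatorname{diag}(0_s,D),$$
$$M_j=\beta_jA_2-\alpha_jE_2,\qquad d_{ij}=\alpha_i\beta_j-\beta_i\alpha_j .$$
Then $\|M_j\|\le\mu$, and $|d_{ij}|$ is the chordal distance between two poles. The crowding of the poles is measured by
$$\delta=\min_{j>s,\ i\ne j}|d_{ij}|,\qquad \gamma^2=\max_i\sum_{j>s,\ j\ne i}|d_{ij}|^{-2}.$$

**Lemma 1.** *We have $1\le\delta^{-1}\le\gamma\le\delta^{-1}\sqrt{8(1+\ln r)}$. If the finite poles are real, then $\gamma\le3/\delta$.*

**Proof.** The lower bounds are immediate. Chordal distance is Euclidean distance on a sphere of diameter one, where a cap of radius $\rho\le1$ has area $\pi\rho^2$. The open caps of radius $\delta/2$ around distinct poles are disjoint. If the $l$-th nearest neighbour of a pole is at distance $\rho$, then $l+1\le(2\rho/\delta+1)^2$, so $l\le8\rho^2/\delta^2$. Summing over $l$ gives the first upper bound.

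For real poles write $(\alpha_j,\beta_j)=(\sin\theta_j,\cos\theta_j)$, so that $d_{ij}=\sin(\theta_i-\theta_j)$. Distinct angles are at least $\delta$ apart modulo $\pi$. Hence $\gamma^2\le2\sum_{l\ge1}(2l\delta/\pi)^{-2}<9/\delta^2$. ∎

A matrix with columns indexed by poles is *self-conjugate* if conjugate poles have conjugate columns, and real or infinite poles have real columns. There is a fixed unitary $C=\operatorname{diag}(I_s,C_f)$ such that $V$ is self-conjugate exactly when $VC$ is real.

We call a self-conjugate $V=[v_1\ \cdots\ v_n]=[W\ \ V_f]\in\mathbb C^{n\times n}$ *admissible* if
$$W^\top W=I_s,\qquad \|V_f\|\le1,\qquad M_jv_j=0\quad(j=1,\dots,n).$$
An admissible matrix may be singular. It always satisfies $\|V\|\le\sqrt2$.

A real pair $(F,G)$ is a solution exactly when
$$(A+BF)V=XD_\alpha,\qquad (E+BG)V=XD_\beta\tag{2}$$
for a nonsingular admissible $V$ and a nonsingular self-conjugate $X$. Its *sensitivity* $\nu(F,G)$ is the infimum of $\|X^{-1}\|$ over all such $V$ and $X$.

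**Note 1.** By (2), the inverse of $\beta(A+BF)-\alpha(E+BG)$ is $V(\beta D_\alpha-\alpha D_\beta)^{-1}X^{-1}$. So a perturbation with $\|[\Delta A\ \ \Delta E]\|\le\epsilon$ leaves every eigenvalue within chordal distance $\sqrt2\nu\epsilon$ of $\mathfrak L$. This is the Bauer–Fike bound [14].

Our normalization of $V$ costs at most a factor $\sqrt2$. Indeed, take any complex diagonalization with $\|V\|=1$. Replace its first $s$ columns by a real orthonormal basis of their span, make the columns of real poles real, and replace the shorter column of each conjugate pair by the conjugate of the longer. This does not increase $\|X^{-1}\|$, and it leaves $\|V_f\|\le\sqrt2$.

In particular, the usual condition numbers $c_j=\|v_j\|\|e_j^\top X^{-1}\|$ satisfy $\max_jc_j\le\nu\le\sqrt2\sum_jc_j$. Our bounds therefore also hold for the sum or the maximum of the $c_j$, with an extra factor $O(n)$.

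We shall use Parrott's theorem. The real case follows from the complex one by taking real parts.

**Lemma 2** ([13]). *If the first block row and the first block column of a real $2\times2$ block matrix have norm at most $\omega$, then the remaining block can be chosen so that the whole matrix has norm at most $\omega$.*

## 3 Bounding the attainable robustness

### 3.1 The parametric solution

Let $V$ be admissible, and let $[W\ \ W_\perp]$ be real orthogonal. Since $E_2W=0$, we may define
$$L=W_\perp^\top V_fD^{-1},\qquad \Xi=[A_2W\ \ E_2V_fD^{-1}]=[A_2W\ \ E_2W_\perp L].\tag{3}$$
The matrix $V$ is nonsingular exactly when the $r\times r$ matrix $L$ is. With $\xi_i$ the columns of $\Xi$, we have
$$A_2V=\Xi D_\alpha,\qquad E_2V=\Xi D_\beta,\qquad M_jv_i=d_{ij}\xi_i.\tag{4}$$

Equation (2) forces $Q_2^\top X=\Xi$, and therefore
$$\sigma_{\min}(\Xi)\ge1/\|X^{-1}\|.\tag{5}$$
Conversely, suppose that $V$ is nonsingular and that $X$ is nonsingular and self-conjugate with $Q_2^\top X=\Xi$. Then
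$$F=R_B^{-1}Q_1^\top(XD_\alpha V^{-1}-A),\qquad G=R_B^{-1}Q_1^\top(XD_\beta V^{-1}-E)\tag{6}$$
are real and satisfy (2).

Part (a) below adapts the completion in [7, Section 3.5] to the diagonal form. Part (b) is a completion problem of the kind studied by Elsner, He and Mehrmann [6]; we include a proof.

**Lemma 3.** *Let $V$ be admissible and nonsingular, with $\sigma_{\min}(\Xi)\ge1/\omega$.*

*(a) Some solution with $\mathcal N(E+BG)=\mathcal R(W)$ has $\nu(F,G)\le\omega$.*

*(b) Suppose that $E_0=E+BG_0$ has null space $\mathcal R(W)$, and that $X_f=E_0V_fD^{-1}$ has $\sigma_{\min}(X_f)\ge1/\omega$. Then $\inf_F\nu(F,G_0)\le\omega$.*

**Proof.** After multiplying $\Xi$ and $X$ by $C$, and $X_f$ by $C_f$, we may work with real matrices.

(a) Take $X=\omega^{-1}Q_1Y+Q_2\Xi$, where the rows of $Y$ are an orthonormal basis of $\mathcal N(\Xi)$. Then $\|X^{-1}\|\le\omega$.

(b) Formula (6) gives $G=G_0$ whenever the last $r$ columns of $X$ equal $X_f$. Only the first $s$ columns of $Q_1^\top X$ remain free.

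We first show that some choice makes $X$ nonsingular. We need $Q_1^\top X$ to be injective on the $m$-dimensional space $\mathcal N(\Xi)$. On the subspace of vectors whose first $s$ entries vanish, it is injective because $X_f$ is. On a complement of that subspace, the first $s$ entries determine the vector, so the free block can prescribe $Q_1^\top X$ arbitrarily there.

Now consider the linear equations
$$\Xi Z=Q_2^\top,\qquad ZX_f=\begin{bmatrix}0\\ I_r\end{bmatrix}.$$
Their nonsingular solutions are exactly the inverses of the permitted nonsingular $X$, and we have just found one. In orthonormal bases adapted to $\mathcal R(\Xi^\top)$ and $\mathcal R(X_f)$, the equations fix the first block row and the first block column of $Z$. Both have norm at most $\omega$, so Lemma 2 gives a solution with $\|Z\|\le\omega$. As $\det Z$ is a nonzero polynomial in the remaining block, nonsingular solutions lie arbitrarily close to it. ∎

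### 3.2 Fixing the derivative gain

Let $G_0$ be any real gain such that $E_0=E+BG_0$ has rank $r$. Let the columns of $W_0$ be a real orthonormal basis of $\mathcal N(E_0)$. We assume that $[A_2W_0\ \ E_2]$ has full row rank, which says that $(E_0,A,B)$ is controllable at infinity. For a strongly controllable system and $r=\operatorname{rank}E$, we may take $G_0=0$. Put
$$\eta=\max\Big\{1,\frac{\mu}{\sigma_r(E_0)}\Big\},\qquad \zeta=\frac{\mu}{\sigma_{\min}([A_2W_0\ \ E_2])}.$$
Neither number involves the finite poles or the controllability of the finite modes.

We compare three infima of $\nu(F,G)$:

- $\nu_*$, over all solutions;
- $\nu_W$, over the solutions with $\mathcal N(E+BG)=\mathcal R(W_0)$;
- $\nu_0$, over the solutions with $G=G_0$.

An empty infimum is $\infty$. Clearly $\nu_*\le\nu_W\le\nu_0$.

**Theorem 4.** *Let the finite poles be distinct, and let $G_0$ be as above. Then*

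*(a) $\nu_0\le12\,\eta\gamma\,\nu_W$;*

*(b) $\nu_W\le48\,\zeta\gamma\,\nu_*$;*

*(c) $\nu_0\le144\,\eta\zeta\gamma^2\,\nu_*$.*

*If $r=n$ or $r=\operatorname{rank}[E\ B]-m$, then $\nu_W=\nu_*$, and so $\nu_0\le12\eta\gamma\,\nu_*$.*

**Proof.** Let $V=[W\ V_f]$ be admissible, possibly singular, with $\sigma_{\min}(\Xi)\ge1/\omega$. Lemma 6 in Section 3.4 shows that $12\gamma\mu\omega\ge1$. It also provides an admissible $V'=[W\ V_f']$ whose matrix $L'$ in (3) satisfies
$$L'L'^*\succeq\tfrac1{16}LL^*,\qquad \sigma_{\min}(L')\ge\frac1{12\gamma\mu\omega}.\tag{7}$$

Suppose first that $\mathcal R(W)=\mathcal R(W_0)$. By (3) and (7), $V'$ is nonsingular and $\sigma_{\min}(\Xi')\ge1/(4\omega)$. Also
$$\sigma_{\min}(E_0V_f'D^{-1})=\sigma_{\min}(E_0W_\perp L')\ge\frac1{12\eta\gamma\omega}.$$
Lemma 3 now gives
$$\nu_W\le4\omega,\qquad \nu_0\le12\eta\gamma\omega.\tag{8}$$
By (5), this applies with any $\omega>\nu_W$, which proves (a).

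Next take any $\omega>\nu_*$. By (5), there is an admissible $V$, with unrestricted $W$, such that $\sigma_{\min}(\Xi)\ge1/\omega$. Form $V'$ as above and replace its first $s$ columns by $W_0$. The matrix $V''=[W_0\ \ V_f']$ is admissible. Since $E_2W_\perp W_\perp^\top=E_2$, its matrix $\Xi''$ satisfies
$$\Xi''\Xi''^*\succeq A_2W_0W_0^\top A_2^\top+\frac{E_2E_2^\top}{(12\gamma\mu\omega)^2}\succeq\frac{I}{(12\zeta\gamma\omega)^2}.$$
Apply (8) to $V''$, with $12\zeta\gamma\omega$ in place of $\omega$. This proves (b) and (c).

Finally, $\mathcal N(E+BG)$ is always an $s$-dimensional subspace of $\mathcal N(E_2)$. In the two special cases, $s=0$ or $s=\dim\mathcal N(E_2)$, so this subspace is unique. ∎

For instance, let $E=I$ and $r=n$. No derivative gain then improves on the best proportional feedback by more than $12\gamma\sqrt{1+\|A\|^2}$. If $\|A\|$ and $1/\delta$ are polynomial in $n$, an exponentially ill-conditioned problem remains so.

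**Note 2.** The proof of (b) uses only $W_0$. It applies to any real $W_0$ with $s$ orthonormal columns in $\mathcal N(E_2)$ and finite $\zeta$. Thus an arbitrary choice of infinite eigenvectors, as in [7, Algorithm 1], costs at most a factor $48\zeta\gamma$, provided that the rest of the design is optimal.

Now let $r=n$, let $\lambda_1$ be real, and let $M_1$ have full row rank. Replace $(A,E)$ by $(\alpha_1A+\beta_1E,\ \alpha_1E-\beta_1A)$, and transform $(F,G)$ in the same way. This moves $\lambda_1$ to infinity and preserves $\mu$ and all chordal distances. The new sensitivity lies between $\nu/\sqrt2$ and $\nu$, because only the normalization of $v_1$ changes. By (b), the infimum of $\nu$ over the solutions with any prescribed nonzero first eigenvector in $\mathcal N(M_1)$ is at most $68\gamma\mu\,\nu_*/\sigma_{\min}(M_1)$.

### 3.3 Ordering the poles in DRSchurS

In this subsection $m=1$, the system is strongly controllable with $\operatorname{rank}[E\ B]=n$, and the $n$ poles are finite and real. Write $(\alpha_j,\beta_j)=(\sin\theta_j,\cos\theta_j)$ and $c_{ij}=\cos(\theta_i-\theta_j)$. Each $\mathcal N(M_j)$ is a line, so all solutions have the same eigenvectors. Let $\kappa$ be the infimum of $\|V\|\|V^{-1}\|$ over their scalings.

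DRSchurS constructs an orthogonal $P$, upper triangular $S$ and $T$ with diagonals $D_\alpha$ and $D_\beta$, and a matrix $\hat\Xi$, such that
$$A_2P=\hat\Xi S,\qquad E_2P=\hat\Xi T.$$
Its objective is $\Delta_F^2=\|S-D_\alpha\|_F^2+\|T-D_\beta\|_F^2$. Step $j$ chooses the $j$-th columns so as to minimize their contribution, and every step is feasible by [7, Theorem 6]. The method then takes a unit vector $y\in\mathcal N(\hat\Xi)$ and sets $\hat X=Q_1y^\top+Q_2\hat\Xi$. It returns the closed loop $(\hat XSP^\top,\hat XTP^\top)$. We assume exact arithmetic.

Let $v_S$ and $v_T$ be the parts of the $j$-th columns of $S$ and $T$ above the diagonal. For any $w$, we can replace them by $v_S-\alpha_jw$ and $v_T-\beta_jw$ and restore the constraints by changing column $j$ of $\hat\Xi$. The minimizer therefore has $\alpha_jv_S+\beta_jv_T=0$. Hence
$$S=D_\alpha+ND_\beta,\qquad T=D_\beta-ND_\alpha,\qquad \Delta_F=\|N\|_F,\tag{9}$$
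with $N$ strictly upper triangular.

List the eigenvectors in the order of assignment, so that $V=PR$ with $R$ upper triangular. Substituting (9) in $SRD_\beta=TRD_\alpha$ gives
$$N=-R_sR_c^{-1},\qquad R_c=[c_{ij}R_{ij}],\quad R_s=[d_{ij}R_{ij}].\tag{10}$$
Here $R_c+\mathrm iR_s=\Omega R\Omega^*$ with $\Omega=\operatorname{diag}(e^{\mathrm i\theta_j})$. So the method inverts the real part of a matrix that has the same singular values as $V$. This real part can be much closer to singular than $V$.

We also need the returned derivative gain when $E=I$, $B=b$ is a unit vector and the poles lie in $[-1,1]$. Put $E_c=I+bG$ and $U=PT^{-1}$. Since $Q_2^\top E_c=Q_2^\top$, the matrix $A_0=E_c^{-1}(A+bF)=PT^{-1}SP^\top$ has the form $A+bf^\top$. It is therefore the unique proportional closed loop with the given poles. By (9), $SD_\alpha+TD_\beta=I$, so
$$U=A_0PD_\alpha+PD_\beta,\qquad \|U^{-1}\|=\|T\|\le1+\Delta_F.\tag{11}$$

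Moreover $\hat\Xi=Q_2^\top U$, so $Uy$ is parallel to $b$. Absorbing a sign in $y$, we get $E_c=I-bb^\top+bg^\top$ with $g=U^{-\top}y$. Thus
$$E_c^{-1}=\Big(I-\frac{bg^\top}{g^\top b}\Big)+\frac{bb^\top}{g^\top b},\qquad |g^\top b|=\frac1{\|Uy\|}.$$
The first term equals $E_c^{-1}(I-bb^\top)$, and it is a projector of norm $\|g\|/|g^\top b|$. In (2) we have $X^{-1}=DV^{-1}E_c^{-1}$, with $2^{-1/2}I\preceq D\preceq I$. Consequently
$$\frac{\|U^{-\top}y\|\,\|Uy\|}{\sqrt2}\ \le\ \nu(F,G)\ \le\ \kappa\,\|U\|\,(1+\|U^{-1}\|).\tag{12}$$

The following rule chooses the order.

**Algorithm 1** (Ordering the poles).

*Input:* real unit vectors $v_q\in\mathcal N(M_q)$ and angles $\theta_q$, for $q=1,\dots,n$.

1. Set $\mathcal I=\{1,\dots,n\}$, and set $f_q=v_q$ and $h_q=e_q$ for all $q$.
2. For $p,q\in\mathcal I$, put $\ell_{pq}=f_p^\top f_q/\|f_p\|^2$ and
$$f_q^p=f_q-\ell_{pq}f_p,\qquad h_q^p=h_q-c_{pq}\ell_{pq}h_p.$$
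3. Take as the next pole an index $p\in\mathcal I$ that minimizes $\sum_{q\in\mathcal I}\|f_q^p\|\|h_q^p\|$.
4. Remove $p$ from $\mathcal I$, and replace each remaining $f_q,h_q$ by $f_q^p,h_q^p$. Return to step 2 unless $\mathcal I$ is empty.

Updating the two Gram matrices instead of the vectors gives a cost of $O(n^3)$ operations.

**Theorem 5.** *Under the assumptions of this subsection (one input and $n$ distinct real finite poles), the output of DRSchurS satisfies*

*(a) $\Delta_F\le\kappa^{n/2}$ for every order of the poles;*

*(b) $\Delta_F\le n^2\kappa^2$ for the order given by Algorithm 1.*

*If also $E=I$ and the poles lie in $[-1,1]$, then $\nu(F,G)\le2\kappa^2(2+\Delta_F)$ for every order.*

**Proof.** (a) Scale $V$ so that $\|V\|\|V^{-1}\|\le k$, where $k>\kappa$. Put $H=\Omega R^\top R\Omega^*$. Then $R_c^\top R_c+R_s^\top R_s=(H+\bar H)/2$ and $\det H=(\det R_c)^2$. The eigenvalues $\varrho_j$ of $H^{-1}\bar H$ lie in $[k^{-2},k^2]$ and have product one. By (10),
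$$1+\Delta_F^2\le\det(I+N^\top N)=\prod_j\frac{1+\varrho_j}2=\prod_j\frac{\varrho_j^{1/2}+\varrho_j^{-1/2}}2\le k^n.$$
Let $k$ decrease to $\kappa$.

(b) Number the poles in the computed order, and let $f_p$, $h_p$ and $\ell_{pq}$ have their values at the step where $p$ is selected. The updates of the $f_q$ are Gram–Schmidt steps. So, up to signs of rows, $R_{pq}=\|f_p\|\ell_{pq}$ for $p\le q$. Since $e_q=h_q+\sum_{p<q}c_{pq}\ell_{pq}h_p$, column $p$ of $R_c^{-1}$ is $\pm h_p/\|f_p\|$.

Lemma 7 in Section 3.4 gives $\|f_p\|\|h_p\|\le n$. Also $\|f_p\|$ is at least the distance from the unit vector $v_p$ to the span of the other eigenvectors, which is at least $1/\kappa$. Hence $\|R_c^{-1}\|_F\le n^{3/2}\kappa^2$. Now use $\|R_s\|\le\|R\|\le\sqrt n$ in (10).

The last claim follows from (11) and (12), because $\|U\|\le\|A_0\|+1\le2\kappa$. ∎

### 3.4 Supporting lemmas

The first lemma raises the small singular values of $L$ while keeping every pole exactly in place. An eigenvector can be moved only if the other columns of $\Xi$ can compensate for the move. We therefore move each eigenvector in proportion to the redundancy of its own column.

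**Lemma 6.** *Let $V=[W\ V_f]$ be admissible, with $\sigma_{\min}(\Xi)\ge1/\omega$. Then $\sqrt2\mu\omega\ge1$, and there is an admissible $V'=[W\ V_f']$ satisfying (7).*

**Proof.** By (4), $\Xi=A_2V\bar D_\alpha+E_2VD_\beta$. So $1/\omega\le\|\Xi\|\le\sqrt2\mu$. Put
$$t=\frac1{3\gamma\mu\omega}\le\frac{\sqrt2}3 .$$

*The desired change.* In a real singular value decomposition of $LC_f$, raise every singular value below $t$ to $t$, and multiply back by $C_f^*$. Call the result $L_1=L+\Theta$. Then $\Theta$ is self-conjugate, and
$$L_1L_1^*\succeq LL^*,\qquad L_1L_1^*\succeq t^2I,\qquad \|\Theta\|\le t,\qquad \|L\Theta^*\|\le t^2/4.$$

Let $\Xi^\dagger$ be the pseudoinverse of $\Xi$, and let $\Pi=I-\Xi^\dagger\Xi$ be the orthogonal projector onto $\mathcal N(\Xi)$. By (3),
$$\big\|[0\ \ \Theta](I-\Pi)\big\|=\|\Xi^\dagger E_2W_\perp L\Theta^*\|\le\omega\mu t^2/4\le t/12.$$
Let $\Theta'=[\vartheta_{s+1}\ \cdots\ \vartheta_n]$ consist of the last $r$ columns of $[0\ \ \Theta]\Pi$, and put $\pi_j=\|\Pi e_j\|$. Then
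$$\|\Theta'\|\le t,\qquad \|\Theta'-\Theta\|\le t/12,\qquad \|\vartheta_j\|\le t\pi_j.\tag{13}$$

*Restoring the eigenvector equations.* For $j>s$ define
$$z_j=\Xi^\dagger M_jW_\perp\vartheta_j,\qquad a_j=z_j-\pi_j^{-2}(e_j^\top z_j)\,\Pi e_j.$$
If $\pi_j=0$, then $\vartheta_j=0$, and we set $a_j=0$. In both cases
$$\Xi a_j=M_jW_\perp\vartheta_j,\qquad e_j^\top a_j=0.$$

Suppose $\pi_j>0$. Since $\Pi z_j=0$, the two terms of $a_j$ are orthogonal, and $|e_j^\top z_j|^2\le(1-\pi_j^2)\|z_j\|^2$. With (13) this gives
$$\|a_j\|\le\|z_j\|/\pi_j\le\omega\mu t=1/(3\gamma).$$

Define $K\in\mathbb C^{n\times r}$, with columns $k_j$ indexed by $j>s$, by $K_{jj}=0$ and $K_{ij}=(a_j)_i/d_{ij}$ for $i\ne j$. By (4), $M_jVk_j=\Xi a_j$. Therefore
$$M_j(W_\perp\vartheta_j-Vk_j)=0.\tag{14}$$
The Cauchy–Schwarz inequality in each row, as in the standard Hadamard product bound [9, Section 5.5], yields
$$\|Kx\|^2\le\gamma^2\sum_{j>s}\|a_j\|^2|x_j|^2\le\|x\|^2/9.$$

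*The new eigenvectors.* Set
$$V_f'=\tfrac12\big(V_f+(W_\perp\Theta'-VK)D\big).$$
Its columns satisfy the eigenvector equations by (14), and $\|V_f'\|\le\frac12(1+2\sqrt2/3)<1$.

Let the permutation matrix $J$ exchange each index $j$ with the index $j'$ of the conjugate pole. Then $\bar V=VJ$, $\bar\Xi=\Xi J$, $\bar\Pi=J\Pi J$ and $\bar d_{ij}=d_{i'j'}$. It follows in turn that $\bar\vartheta_j=\vartheta_{j'}$, $\bar a_j=Ja_{j'}$ and $\bar k_j=Jk_{j'}$. So $V'$ is self-conjugate, and hence admissible.

Let $K_f$ be the last $r$ rows of $K$. Since $W_\perp^\top V=[0\ \ LD]$,
$$2L'=L+\Theta'-LDK_f=L_1(I+Z),\qquad Z=L_1^{-1}(\Theta'-\Theta)-L_1^{-1}LDK_f.$$
We have $\|L_1^{-1}\|\le1/t$ and $\|L_1^{-1}L\|\le1$, so $\|Z\|\le\frac1{12}+\frac13<\frac12$. Thus $L'L'^*\succeq L_1L_1^*/16$, which proves (7). ∎

The second lemma averages over pivots drawn according to their squared residuals. This device comes from adaptive sampling [4]; the weights and the potential are specific to (10).

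**Lemma 7.** *Throughout Algorithm 1, $\sum_{q\in\mathcal I}\|f_q\|\|h_q\|\le n$.*

**Proof.** The sum starts at $n$, so it suffices to find a pivot that does not increase it. For $q\in\mathcal I$, both $f_q$ and $h_q$ are nonzero. Put
$$w_q=\frac{\|f_q\|}{\|h_q\|},\qquad \Sigma=\sum_qw_q\|f_q\|^2,\qquad \rho_q=\frac1\Sigma\sum_pw_p\frac{(f_p^\top f_q)^2}{\|f_q\|^2},$$
with all sums over $\mathcal I$. Draw $p$ with probability $w_p\|f_p\|^2/\Sigma$. Then $\mathbb E\|f_q^p\|^2=(1-\rho_q)\|f_q\|^2$, and
$$\begin{aligned}\mathbb E\sum_qw_q\|h_q^p\|^2={}&\sum_qw_q\|h_q\|^2-\frac2\Sigma\sum_{p,q}w_pw_qc_{pq}(f_p^\top f_q)(h_p^\top h_q)\\&+\frac1\Sigma\sum_{p,q}w_pw_qc_{pq}^2\frac{(f_p^\top f_q)^2}{\|f_p\|^2}\|h_p\|^2.\end{aligned}$$

The matrices $[c_{pq}]$, $[f_p^\top f_q]$ and $[h_p^\top h_q]$ are Gram matrices. Their entrywise product is positive semidefinite, so the second term, including its sign, is at most zero. The third term is at most $\sum_pw_p\rho_p\|h_p\|^2$. Therefore
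$$\begin{aligned}\mathbb E\sum_q\|f_q^p\|\|h_q^p\|&\le\frac12\,\mathbb E\sum_q\big(w_q\|h_q^p\|^2+w_q^{-1}\|f_q^p\|^2\big)\\&\le\frac12\sum_q\|f_q\|\|h_q\|\big((1+\rho_q)+(1-\rho_q)\big).\end{aligned}$$
The right side is the current sum. ∎

## 4 Examples

All systems below are strongly controllable, and $G_0=0$.

**Example 1 (one power of $\gamma$).** Take any distinct $\lambda_1,\dots,\lambda_n\in[-1,1]$, numbered so that $|d_{12}|=\delta$. Let $E=I$ and
$$A=\operatorname{diag}\left(\begin{bmatrix}0&1\\-\lambda_1\lambda_2&\lambda_1+\lambda_2\end{bmatrix},\lambda_3,\dots,\lambda_n\right),\qquad B=e_2+\epsilon\sum_{j\ge3}e_j.$$
For $\epsilon\ne0$ the system is controllable, $\eta<3$, and $F=0$ is the only proportional solution. An admissible eigenvector matrix is
$$V=\operatorname{diag}\left(\frac1{\sqrt2}\begin{bmatrix}\beta_1&\beta_2\\\alpha_1&\alpha_2\end{bmatrix},I\right).$$

For $F=G=0$ we have $X=VD^{-1}$. So $\nu_0\ge c_1=\beta_1/\delta\ge\gamma/(3\sqrt2)$, by Note 1 and Lemma 1.

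At $\epsilon=0$, the matrix $\Xi$ is $VD^{-1}$ without its second row, and $\sigma_{\min}(\Xi)=1$. By continuity and Lemma 3(a), $\nu_*\le2$ for small $\epsilon\neq0$. Hence
$$\nu_0\ge\gamma\,\nu_*/9 .$$
Thus the bound for $r=n$ in Theorem 4 is sharp, up to an absolute constant, for every such list of poles.

**Example 2 (two powers of $\gamma$).** Let $0<\tau\le\sigma\le1$ and $0<\epsilon\le1/3$. Consider
$$\dot x_1=x_2,\qquad \sigma\dot x_2=x_3,\qquad \tau\dot x_3=u_1,\qquad 0=x_4+u_2,$$
with poles $\infty,-\epsilon,-2\epsilon,-3\epsilon$. Here $\mu=\sqrt2$, $W_0=e_4$, $\eta=\sqrt2/\tau$, $\zeta=\sqrt2/\sigma$ and $1/\epsilon\le\gamma\le3/\epsilon$. For a finite pole $\lambda$, the eigenvector lies in the span of $e_4$ and $p(\lambda)=(1,\lambda,\sigma\lambda^2,0)^\top$.

The matrix $V=[e_3,\ p(-\epsilon)/3,\ p(-2\epsilon)/3,\ e_4]$ is admissible and nonsingular. The first two columns of its $\Xi$ are $(0,1)^\top$ and $(1,-\sigma\epsilon)^\top/(3\beta_2)$. They form a matrix whose inverse has norm less than $4$. So $\nu_*\le4$ by Lemma 3(a).

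For any solution with $G=0$, the last three columns of $X$ form $X_f=EV_fD^{-1}$. Its fourth row vanishes. Its third row has entries $\sigma\tau\lambda_j^2(v_j)_1/\beta_j$, and therefore has norm at most $9\sqrt2\,\sigma\tau\epsilon^2$. This norm bounds $\sigma_{\min}(X_f)$, and hence $\sigma_{\min}(X)$, from above. Thus
$$\nu_0\ge\frac1{13\,\sigma\tau\epsilon^2}\ge\frac{\eta\zeta\gamma^2}{1000}\,\nu_*.$$

So Theorem 4(c) is sharp in $\eta$, $\zeta$ and $\gamma$ simultaneously. The product of (a) and (b) is (c) up to a constant, so both are sharp here as well. The second power of $\gamma$ arises because the derivative gain can move the infinite pole from one subsystem to the other.

**Example 3 (exponential loss in DRSchurS).** Let $n\ge3$ and $l=\lfloor(n-1)/2\rfloor$. Let $\lambda_1,\dots,\lambda_n\in[-1,1]$ be distinct, and listed in any prescribed order of assignment. For $0<\epsilon\le1$ put
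$$Z=\Big(I+\sum_{i\text{ odd}}e_ie_{i+1}^\top\Big)\operatorname{diag}(\epsilon,1,\epsilon,1,\dots)\Big(I+\sum_{i\text{ even}}e_ie_{i+1}^\top\Big),$$
with sums over $i<n$. The outer factors and their inverses have norm $\phi=(1+\sqrt5)/2$.

Take $E=I$ and $A=Z^{-1}\operatorname{diag}(\lambda_j)Z$. For any $b$ that makes the system controllable, $F=G=0$ is a solution, and
$$\nu(0,0)\le\kappa\le\phi^4/\epsilon<7/\epsilon.\tag{15}$$

Since $A_0=A$ is upper triangular, $P$ is diagonal with entries $\pm1$. These signs do not affect the estimates, so take $P=I$. By (11),
$$U=Z^{-1}D^{-1}Z_c,\qquad Z_c=[c_{ij}Z_{ij}].$$
The off-diagonal entries of $Z$ are $Z_{i,i+1}=1$ for all $i$, $Z_{i,i+2}=1$ for odd $i$, and zero otherwise.

Let $z^\top$ be the first row of $Z_c^{-1}$. Then $z_1=1/\epsilon$, and for odd $i\le n-2$,
$$z_{i+1}=-c_{i,i+1}z_i,$$
$$\epsilon z_{i+2}=(c_{i,i+1}c_{i+1,i+2}-c_{i,i+2})z_i=d_{i,i+1}d_{i+1,i+2}\,z_i.$$
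Put $\Gamma=(\delta^2/\epsilon)^l$. Then $|z_{2l+1}|\ge\Gamma/\epsilon$, and
$$\|U^{-\top}e_1\|=\|z^\top DZ\|\ge\frac{\epsilon\|z\|}{\sqrt2\,\phi^2}\ge\frac\Gamma4.$$

We now choose $b$. For $j=n,\dots,1$, let $x_j=\pm1$ have the sign of $\sum_{i>j}(Z_c)_{ji}x_i$, taking $+1$ if this sum is zero. Every entry of $Z_cx$ then has modulus at least $\epsilon$, and this remains true if $x_1$ is doubled. By the triangle inequality, one of these two vectors $x$ satisfies $\|U^{-\top}x\|\ge\Gamma/8$. Fix it and set $b=Ux/\|Ux\|$.

No entry of $Zb$ vanishes, so $(A,b)$ is controllable. Also $\|x\|^2\le2n$ and $\|Ux\|\ge|(Ux)_n|=1/\beta_n\ge1$. With $y=\pm x/\|x\|$, the bounds (11) and (12) show that the output of DRSchurS has
$$\Delta_F\ge\frac\Gamma4-1,\qquad \nu(F,G)\ge\frac\Gamma{23n}.\tag{16}$$

Letting $\epsilon\to0$ in (15) and (16) shows that, for each prescribed order, the exponent in Theorem 5(a) cannot be lowered below $l$.

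For the stable poles $-1/n,-2/n,\dots,-1$, in any order, we have $\delta\ge1/(2n)$. Taking $\epsilon=1/(16n^2)$ gives
$$\nu(0,0)\le112\,n^2,\qquad \nu(F,G)\ge\frac{2^n}{92\,n}.$$
This covers the increasing order used for the benchmark examples in [7].

## 5 Conclusions

For distinct finite poles and the sensitivity $\nu$, the advantage of optimizing the derivative gain has two sources. The factors $\eta$ and $\zeta$ measure how well the fixed gain regularizes the system. What remains is of order at most $\gamma^2$, and at most $\gamma$ when the infinite eigenspace is kept fixed. Both exponents are sharp, and the bounds apply to every method for the RPA-PDSF.

DRSchurS can fall exponentially short of this limit even with one input, and no order chosen from the poles alone prevents it. For one input and distinct real finite poles, Algorithm 1 bounds its objective by $n^2\kappa^2$.

Our measure concerns absolute perturbations and does not penalize the size of the gains. Repeated finite poles are not covered. We do not know whether the exponent $2$ in Theorem 5(b) is optimal, or whether a similar ordering rule exists for several inputs.
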